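# The Limits of Convex Penalization in Finite Mixture Regression for Heterogeneous Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Finite Mixture Regression (FMR) is usually fitted by adding a convex penalty to the negative log-likelihood. With $n$ samples and $s$ relevant features, a restricted eigenvalue condition has been stated to give excess risk $s/n$ up to logarithms. In this paper, we show that no convex penalty chosen independently of the targets has this guarantee, even for orthonormal designs and well-separated components. We study global minimizers under fixed design, with bounded natural parameters, known dispersions, fixed numbers of targets and components, and $2\le s\le n^{1-\nu}$ for a fixed $\nu>0$. We prove that 1) on one orthonormal design, the lasso and group lasso have risk at least of order $(s/n)^{1/2}$ at every tuning parameter, 2) on another, every such convex penalty has worst-case risk at least $(s/n)^{2/3}$ up to a logarithm, even if it depends on the design and is tuned by an oracle, and 3) on every design, an explicit convex penalty attains $(s/n)^{2/3}$ and the $\ell_0$ penalty attains $s/n$, up to logarithms.

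## 1 Introduction

Finite Mixture Regression (FMR) describes a population made of several latent groups, each with its own relationship between features and targets. When the features are numerous, the model is commonly fitted by penalized likelihood; see Khalili and Chen (2007) and Städler et al. (2010). Liang et al. (2018) extended this approach to several targets of mixed type that share one latent label. For their method, HERMIT, they state that the lasso and the group lasso have average excess risk $s/n$, up to logarithms, under a nonsingular Fisher information and a restricted eigenvalue condition.

A mixture density does not change when its components are relabeled. In a regression, the relabeling can differ from one design point to the next, and the Gram matrix does not reveal whether the linear model can express such a relabeling. This raises two questions.

- *Sufficiency of the design condition.* Does a well-conditioned design give the fast rate for lasso-type estimators?
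- *Limits of convexity.* If not, how much can be recovered by a better convex penalty, and does a non-convex penalty do strictly better? Liang et al. list non-convex penalties as a direction for further study.

We answer both for Gaussian, Bernoulli and Poisson targets, assuming that one Gaussian or Poisson target separates the components. The numbers of targets and components are fixed, the natural parameters are bounded, and all estimators are global minimizers. The lower bounds hold for $2\le s\le n^{1-\nu}$, with $n$ a large power of two. The main findings are as follows.

- The lasso and the group lasso can have risk at least of order $\sqrt{s/n}$ along their whole regularization paths on an orthonormal design. Consequently, Theorems 1 and 3(a) of Liang et al. do not hold as stated.
- Changing the convex penalty cannot restore the fast rate. One explicit orthonormal design forces worst-case risk $(s/n)^{2/3}/\min\{s,\log n\}$ on every convex penalty that does not depend on the targets, however it is tuned.
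- The exponent $2/3$ is sharp. On every design, a convex penalty built from the design and $s$ attains $(s\log(d\vee n)/n)^{2/3}$, where $d$ is the number of features. The $\ell_0$ penalty attains $s\log(d\vee n)/n$.

Section 2 reviews earlier work, and Section 3 specifies the model. Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Background & Related Work

Let $\psi_i$ collect the natural parameters and mixing proportions at the $i$th design point, and let $\bar\varepsilon$ be the average Kullback–Leibler divergence from the true model. The fast-rate analysis of Städler et al. (2010) rests on the margin inequality
$$\bar\varepsilon(\theta\mid\theta_0)\ \ge\ \frac cn\sum_{i=1}^n\|\psi_i-\psi_{0,i}\|^2. \tag{1}$$
They derive it from a Fisher information bound and an identifiability assumption, their Condition 3. For a mixture, that assumption requires the parameter set to exclude relabelings at each design point. Liang et al. (2018) use (1) with the Fisher information bound alone. Both papers also give slow-rate bounds that do not use (1), as do Meynet (2013) and Devijver (2015).

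Hennig (2000) and Grün and Leisch (2008) showed that relabeling between design points can destroy identifiability. This observation is our starting point. Exact non-identifiability costs nothing in excess risk, however. Our examples are identifiable, and the loss comes from relabelings that the linear model can almost express. Other work on sparse mixture regression studies well-initialized EM under random design (Wang et al. 2024), computational barriers under Gaussian design (Fan et al. 2018), and overspecified models in fixed dimension (Khalili et al. 2026).

The closest lower bounds concern linear regression. Dalalyan et al. (2017) give a design on which the lasso has prediction error $n^{-1/2}$, and Zhang et al. (2017) obtain this rate for all coordinate-separable convex penalties. Their designs are necessarily ill-conditioned. Celentano and Montanari (2022) show that convex penalties can miss the Bayes risk under Gaussian design in proportional asymptotics. Our designs are orthonormal, our general lower bound needs neither separability nor symmetry, and the gap is polynomial in $n/s$.

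Several proof tools are borrowed.

- Lemma 1 follows the compactness argument of Chen (1995).
- Lemma 4 is the usual passage to a spread subfamily from the sunflower literature (Alweiss et al. 2021). That a convex hull of candidates can overfit is familiar from aggregation (Lecué and Mendelson 2009).
- The upper bounds use the likelihood-ratio argument of Barron and Cover (1991) and Maurey's sampling method (Pisier 1981).
- Our convex penalty is a design-dependent variant of the squared $k$-support norm (Argyriou et al. 2012). Its variance term plays the same role as in $Q$-aggregation (Dai et al. 2012).

## 3 Model Formulation and Estimation Criterion

Fix $m\ge1$ targets and $k\ge2$ components. Each target is Gaussian with unit variance, Bernoulli or Poisson, and the first is Gaussian or Poisson. All targets are observed. For $\psi=(\varphi,\pi)$, with $\varphi\in\mathbb R^{m\times k}$ and $\pi$ a probability vector, let
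$$f(\mathbf y\mid\psi)=\sum_{r=1}^k\pi_r\prod_{j=1}^m f_j(y_j\mid\varphi_{jr}),\qquad f_j(y\mid u)=\exp\{yu-b_j(u)+c_j(y)\}. \tag{2}$$

The design $\mathbf X\in\mathbb R^{n\times d}$ is fixed. It is *orthonormal* if $\mathbf X^{\rm T}\mathbf X/n=\mathbf I_d$. Feature $l$ has a coefficient matrix $\beta^l\in\mathbb R^{m\times k}$, and $\|\beta\|_0$ counts the features with $\beta^l\ne0$. For $\theta=(\beta,\pi)$, put
$$\varphi_i=\sum_lx_{il}\beta^l,\qquad \psi_i=(\varphi_i,\pi),\qquad \mathbf X\beta=(\varphi_1,\dots,\varphi_n).$$
The $\mathbf y_i$ are independent with densities $f(\cdot\mid\psi_{0,i})$, where the subscript $0$ marks the truth. The log-likelihood and the average excess risk are
$$\ell(\theta)=\sum_i\log f(\mathbf y_i\mid\psi_i),\qquad \bar\varepsilon(\theta\mid\theta_0)=\frac1n\sum_i\varepsilon(\psi_i\mid\psi_{0,i}),$$
where $\varepsilon(\psi\mid\psi_0)=\mathrm{KL}(f(\cdot\mid\psi_0)\,\|\,f(\cdot\mid\psi))$.

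Fix $K\ge k$ and define
$$\Psi=\{\psi:\|\varphi\|_\infty\le K,\ \min_r\pi_r\ge e^{-K}\},\qquad \Psi_0=\{\psi\in\Psi:\min_{r\ne r'}|\varphi_{1r}-\varphi_{1r'}|\ge1/2\}.$$
The parameter space is the convex set $\tilde\Theta=\{\theta:\psi_i\in\Psi\text{ for all }i\}$. The truth lies in
$$\Theta_s=\{\theta:\|\beta\|_0\le s,\ \psi_i\in\Psi_0\text{ for all }i\},$$
so its components are separated at every design point.

For a penalty $\mathcal R$, the estimator is
$$\hat\theta\in\arg\min_{\theta\in\tilde\Theta}\ -\ell(\theta)/n+\lambda\mathcal R(\theta). \tag{3}$$
The HERMIT penalties are
$$\mathcal R(\theta)=\sum_{r=1}^k\pi_r^\gamma\sum_l\|\beta^l_r\|_*,\qquad\gamma\in\{0,1/2,1\}. \tag{4}$$
Here $\beta^l_r$ is column $r$ of $\beta^l$, and $\|\cdot\|_*$ is the $\ell_1$ norm (lasso) or the $\ell_2$ norm (group lasso).

We say that $\hat\theta\in\tilde\Theta$ lies on the *path* of $\mathcal R$ if $\ell(\hat\theta)\ge\ell(\theta)$ for every $\theta\in\tilde\Theta$ with $\mathcal R(\theta)\le\mathcal R(\hat\theta)$. The path contains all solutions of (3) for all $\lambda\ge0$, as well as all solutions of the constrained problems. A lower bound along the path therefore covers validation, information criteria and oracle tuning.

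## 4 Theoretical Analysis

### 4.1 Notations and Conditions on the Conditional Density

Fix $\nu\in(0,1)$. Constants $c,C>0$, and the meaning of "large $n$", depend only on $m,k,K,\nu$. The norm $\|\cdot\|$ is Euclidean. For arrays indexed by samples, $\langle u,v\rangle_n=n^{-1}\sum_i\langle u_i,v_i\rangle$ and $\|u\|_n^2=\langle u,u\rangle_n$. A superscript $\tau$ denotes a permutation of the components. Let
$$\rho(\psi,\psi')=\min_\tau\|\psi^\tau-\psi'\|,\qquad H^2(\psi,\psi')=1-\int\sqrt{f(\cdot\mid\psi)f(\cdot\mid\psi')}.$$
Derivatives in $\pi$ are taken within the plane $\sum_r\pi_r=1$.

**Lemma 1.** *Uniformly over $\psi_0\in\Psi_0$, the following hold.*

*(a) For $\psi\in\Psi$, $\ c\rho^2(\psi,\psi_0)\le2H^2(\psi,\psi_0)\le\varepsilon(\psi\mid\psi_0)\le C\rho^2(\psi,\psi_0)$.*

*(b) The smallest eigenvalue of the Fisher information at $\psi_0$ is at least $c$.*

*(c) If $\varepsilon(\psi\mid\psi_0)\to0$, then $\rho(\psi,\psi_0)\to0$, even when $\psi$ is not restricted to $\Psi$.*

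Part (a) is the valid form of (1), with a separate permutation for each sample.

On an orthonormal design, every $\theta_0\in\Theta_s$ meets the five conditions of Liang et al. with constants free of $n$. Their Conditions 1 and 2 bound the score and its tails, and hold by their Lemma 1. Their Condition 3 is part (b). Their restricted eigenvalue Conditions 4 and 5 hold with $\kappa=1$.

### 4.2 Results for Lasso and Group-Lasso Type Estimators

**Theorem 1.** *Let $n$ be a large power of two and $2\le s\le n^{1-\nu}$. There are an orthonormal design with $d\le\sqrt{sn}+1$ and a truth $\theta_0\in\Theta_s$ such that, with probability at least $1-Cn^{-1/2}$, every $\hat\theta$ on the path of any penalty in (4) satisfies*
$$\bar\varepsilon(\hat\theta\mid\theta_0)\ge c\sqrt{s/n}.$$

On this example, Theorems 1 and 3(a) of Liang et al. would give risk $O(s\log^5n/n)$ with probability tending to one, so they fail. The excess risk is invariant under relabeling, so matching the estimated components to the true ones does not help.

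For the lasso with $\gamma=0$, the proof of their Theorem 2 gives $\bar\varepsilon\le C\lambda(\|\beta_0\|_1+1)$ with high probability, where $\lambda$ is $n^{-1/2}$ times logarithmic factors. On orthonormal designs, $\|\beta_0\|_1\le C\sqrt s$. Theorem 1 thus shows that this slow bound is sharp up to logarithms.

### 4.3 Results for General Convex Penalties

Call $\mathcal R:\tilde\Theta\to(-\infty,\infty]$ *quasi-convex* if its sublevel sets are convex. Every convex penalty is quasi-convex. The penalty below may depend on $\mathbf X$, $n$ and $s$ in any way, but not on the observed targets.

**Theorem 2.** *Let $n$ be a large power of two and $2\le s\le n^{1-\nu}$. There is an orthonormal design with $d\le Cs^{2/3}n^{1/3}$ that has the following property. For every quasi-convex $\mathcal R$ there is a $\theta_0\in\Theta_s$ such that, with probability at least $1-Cn^{-1/3}$, every $\hat\theta$ on the path of $\mathcal R$ satisfies*
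$$\bar\varepsilon(\hat\theta\mid\theta_0)\ge\frac{c}{\min\{s,\log n\}}\Big(\frac sn\Big)^{2/3}.$$

In particular, two relevant features already force risk $cn^{-2/3}$.

The design consists of an intercept and $D$ slightly perturbed, standardized group indicators. Each candidate truth reverses the order of the components on $s-1$ groups. A convex sublevel set that comes near all candidates also comes near their averages. Such averages move the natural parameters by about $s/D$ on a constant fraction of the groups. The noise level in a group is $\sqrt{D/n}$. When $D\asymp s^{2/3}n^{1/3}$ these two quantities agree, and an average that fits the noise has higher likelihood than any accurate estimate.

To match this bound, let $\mathcal A_s=\{b:\|b\|_0\le s,\ \|\mathbf Xb\|_\infty\le K\}$, and define the convex penalty
$$\mathcal R_s(\beta)=\inf\big\{\mathbb E\|\mathbf Xb\|_n^2:\ b\text{ is a finitely valued random element of }\mathcal A_s,\ \mathbb Eb=\beta\big\}, \tag{5}$$
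with $\inf\emptyset=\infty$.

**Theorem 3.** *Let $\mathbf X$ be any design, $n\ge2$, $s\ge1$ and $\theta_0\in\Theta_s$. Suppose that $u_n=s\log(d\vee n)/n\le1$. With probability at least $1-C/n$, the following hold.*

*(a) For $\mathcal R=\mathcal R_s$ and $0<\lambda\le1$, every solution of (3) satisfies $\bar\varepsilon(\hat\theta\mid\theta_0)\le C(\lambda^2+u_n/\lambda)$. The choice $\lambda=u_n^{1/3}$ gives*
$$\bar\varepsilon(\hat\theta\mid\theta_0)\le C\Big(\frac{s\log(d\vee n)}n\Big)^{2/3}.$$

*(b) For $\mathcal R=\|\beta\|_0$ and $\lambda=C'\log(d\vee n)/n$, with $C'$ a sufficiently large constant, every solution of (3) satisfies $\bar\varepsilon(\hat\theta\mid\theta_0)\le CC'u_n$.*

Part (b) is a standard model selection bound, included for comparison. Part (a) works because $\mathcal R_s(\beta)=\|\mathbf X\beta\|_n^2$ on $\mathcal A_s$, and this quantity is unchanged by relabeling at individual design points.

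**Remark 1.** Theorems 1 and 2 remain true after zero columns are appended, so they also apply when $d\gg n$. The design is then no longer orthonormal, but the restricted eigenvalue conditions at the true support still hold with $\kappa=1$.

**Remark 2.** For fixed $s$, both lower bounds also hold when the likelihood is maximized over any larger parameter set, including the unrestricted one. The constants then depend on $s$.

**Remark 3.** Theorem 1 also holds in the univariate Gaussian model of Städler et al. (2010), with unknown inverse scales $\varrho_r\in[e^{-K},e^K]$. Their general oracle inequality assumes pointwise identifiability and is not contradicted. That assumption cannot be dropped when the inequality is specialized to mixtures.

## 5 Discussions & Conclusions

In the setting of Section 3, the worst-case exponent of $s/n$ over orthonormal designs is $1/2$ for the lasso and $2/3$ for the best convex penalty. The $\ell_0$ penalty achieves exponent $1$. No condition on the Gram matrix that admits the identity can close this gap.

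The results have several limits. The bounds for convex penalties differ by logarithmic factors. The designs are worst-case constructions, and the one in Theorem 2 has entries of order $\sqrt d$, as standardized rare indicators do. The lower bounds do not cover well-initialized local solutions or penalties with weights estimated from the targets, such as the adaptive lasso. We also do not claim that (5) can be evaluated efficiently. It would be useful to know whether adaptive weights recover the fast rate on all orthonormal designs.

## Appendix A. Definitions

Write $L(\theta)=\{\ell(\theta)-\ell(\theta_0)\}/n$. On $\Psi$, every moment of $\mathbf y$ is uniformly bounded, and
$$\|\nabla\log f\|\le C(1+\|\mathbf y\|),\qquad\|\nabla^2\log f\|\le C(1+\|\mathbf y\|^2),\qquad\nabla^2_\varphi\log f\succeq-C\mathbf I. \tag{6}$$
Indeed, if $w_r$ are the posterior component probabilities, the first derivatives are $w_r(y_j-b_j'(\varphi_{jr}))$ and $w_r/\pi_r$. Differentiating again gives the second bound. The Hessian in $\varphi$ is a covariance matrix minus $\mathrm{diag}(w_rb_j''(\varphi_{jr}))$, which gives the third.

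**Groups and cells.** Let $D$ be a power of two with $4\le D\le n/4$, and let $0<\delta\le1/4$. Divide the samples into a group $B_0$ of size $n/2$ and groups $B_1,\dots,B_D$ of size $N=n/(2D)$. Let $g(i)$ be the group of sample $i$. Put $B_S=\bigcup_{g\in S}B_g$ and $\sigma=\sqrt{D/n}$.

Split each group into two equal *cells*. Define $\mu\in\mathbb R^n$ to equal $\mu_\pm=\sqrt{1-\delta^2}\pm\delta$ on the two cells. Then $|\mu_i-1|\le2\delta$, and $\mu^2$ averages to one on each group. Products and absolute values of vectors are entrywise.

**Column space.** Both designs are orthonormal bases of the $(D+1)$-dimensional space
$$V=\{\alpha\mathbf 1+\mu v:\ \alpha\in\mathbb R,\ v\text{ constant on groups},\ \langle v,\mathbf 1\rangle_n=0\}.$$
For such $v,v'$, we have $\langle\mu v,\mathbf 1\rangle_n=0$ and $\langle\mu v,\mu v'\rangle_n=\langle v,v'\rangle_n$.

**Profiles.** Define $A\in\mathbb R^{m\times k}$ by $A_{jr}=r-(k+1)/2$, and let $\pi_0$ be uniform. Reversing the columns of $A$ gives $-A$. A *profile* is a vector $z\in V$ with mean one, constant sign on each group, and $1/2\le|z_i|\le2$. Let $\theta_z$ be the parameter with $\varphi_i=z_iA$ and $\pi=\pi_0$. All its $\psi_i$ lie in $\Psi_0$.

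**Labelings.** A *labeling* $\boldsymbol\tau=(\tau_0,\dots,\tau_D)$ assigns a permutation to each group. For $u\in\mathbb R^n$, set
$$\mathrm{dist}_{\boldsymbol\tau}(\theta,u)^2=\frac1n\sum_i\|\varphi_i-u_iA^{\tau_{g(i)}}\|^2+\|\pi-\pi_0\|^2,\qquad\mathrm{dist}=\min_{\boldsymbol\tau}\mathrm{dist}_{\boldsymbol\tau}.$$
Each $\mathrm{dist}_{\boldsymbol\tau}$ is jointly convex in $(\theta,u)$. The function $\mathrm{dist}(\theta,\cdot)$ is $\|A\|$-Lipschitz for $\|\cdot\|_n$. It is unchanged when the sign of $u$ is reversed on a whole group.

## Appendix B. Lemmas

In Lemmas 2 and 3, the design has column space $V$, the truth is $\theta_z$ for a profile $z$, and $\delta$ is below a small constant. The first lemma says that an accurate fit uses the same permutation on almost all groups.

**Lemma 2.** *Let $\theta\in\tilde\Theta$, $\bar\varepsilon=\bar\varepsilon(\theta\mid\theta_z)$ and $\bar\varphi=n^{-1}\sum_i\varphi_i$. There is a labeling $\boldsymbol\tau$ with*
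$$\mathrm{dist}_{\boldsymbol\tau}(\theta,z)^2\le C\bar\varepsilon,\qquad\|\bar\varphi-A^{\tau_0}\|^2\le C\bar\varepsilon/\delta^2,\qquad\#\{g:\tau_g\ne\tau_0\}\le CD\bar\varepsilon/\delta^2.$$

The case $\bar\varepsilon=0$ shows that our examples are identifiable up to one global permutation. The next lemma measures the likelihood gained by fitting noise.

**Lemma 3.** *Let $n$ be large and $N\ge n^{\nu/3}$. With probability at least $1-C/D$, there are disjoint sets $J_+,J_-\subset\{1,\dots,D\}$, each of size $D/4$, such that the following hold for all $\theta\in\tilde\Theta$.*

*(a) If $e=\mathrm{dist}(\theta,z)$, then $L(\theta)\le C(\sigma e+e^2)$.*

*(b) Let $v$ be constant on groups, nonnegative on $B_{J_+}$, nonpositive on $B_{J_-}$ and zero elsewhere. If $e=\mathrm{dist}(\theta,|z|+\mu v)$, then*
$$L(\theta)\ge c\sigma\langle|v|,\mathbf 1\rangle_n-C(\sigma e+e^2+\|v\|_n^2).$$

For a family $\mathcal F$ of sets, write $\mathcal F_Z=\{S\in\mathcal F:S\supset Z\}$.

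**Lemma 4.** *Let $\Gamma>1$ and $1\le q\le M$. Let $\mathcal F$ be a family of at least $\Gamma^{-q}\binom Mq$ subsets of size $q$ of an $M$-element set. There is a set $Z$ with $|Z|\le q/2$ and $\mathcal F_Z\ne\emptyset$ such that each element outside $Z$ belongs to at most a fraction $\Gamma^2q/M$ of the sets in $\mathcal F_Z$.*

For the upper bounds, define the pseudometric $\bar\rho$ by $\bar\rho(\theta,\theta')^2=n^{-1}\sum_i\rho^2(\psi_i,\psi_i')$.

**Lemma 5.** *For any design, $n\geq 2$ and $\theta_0\in\Theta_s$, with probability at least $1-C/n$, all $\theta\in\tilde\Theta$ satisfy*
$$c\bar\rho(\theta,\theta_0)^2\le-L(\theta)+C(\|\beta\|_0+1)\log(d\vee n)/n.$$

## Appendix C. Proof of Lemma 1

For distinct reals $u_r$, the functions $e^{u_ry}$ and $ye^{u_ry}$ are linearly independent on any set that is unbounded above. This follows by comparing their growth.

We first prove (c) under the weaker assumption $H\to0$. Given a sequence of pairs, pass to a subsequence on which $\psi_0$ and $\pi$ converge and every entry of $\varphi$ converges in $[-\infty,\infty]$. Use the same symbols for the limits. Each univariate density has a pointwise limit. If its parameter is infinite, this limit is not everywhere positive, and for the first target it vanishes on $y_1\ge1$.

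The limiting mixture equals $f(\cdot\mid\psi_0)$ almost everywhere, and hence everywhere by continuity. Fix $y_2,\dots,y_m$ and compare exponentials in $y_1\ge1$. The true mixture has $k$ distinct exponents with positive coefficients, and the limiting mixture has at most $k$ terms. After relabeling, $\varphi_{1r}=\varphi_{0,1r}$ and
$$\pi_r\prod_{j\ge2}f_j(y_j\mid\varphi_{jr})=\pi_{0,r}\prod_{j\ge2}f_j(y_j\mid\varphi_{0,jr})$$
for all $r$ and $\mathbf y$. Positivity forces every limit to be finite, and then $\psi=\psi_0$. This proves (c).

The derivative of $f$ at $\psi_0$ in the direction $(\dot\varphi,\dot\pi)$ is
$$\dot f=\sum_r\Big\{\dot\pi_r+\pi_{0,r}\sum_j\dot\varphi_{jr}\big(y_j-b_j'(\varphi_{0,jr})\big)\Big\}\prod_jf_j(y_j\mid\varphi_{0,jr}).$$
If $\dot f\equiv0$, linear independence in $y_1$ makes each brace vanish identically, so the direction is zero. The Fisher information is therefore positive definite. Continuity and compactness give (b).

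In (a), the middle inequality is standard. The last follows by relabeling and Taylor expansion, using (6) and the zero mean of the score. If the first failed, there would be a sequence with $H/\rho\to0$. Then $H\to0$, so $\rho\to0$. After relabeling and passing to a subsequence, $\psi_0$ converges and $(\psi-\psi_0)/\rho$ converges to a unit direction. The difference of the root densities, divided by $\rho$, converges pointwise to $\dot f/(2\sqrt f)$. Fatou's lemma gives $\dot f\equiv0$, a contradiction. ∎

## Appendix D. Proof of Lemma 2

On the two cells of group $g$,
$$\varphi_{g,\pm}=\bar\varphi+\mu_\pm M_g,\qquad z_{g,\pm}=1+\mu_\pm v_g,$$
for a matrix $M_g$ and a scalar $v_g$. Both are bounded, because $\varphi_i$ and $z_i$ are bounded and $\mu_\pm\ge1/2$. Hence $\|\varphi_{g,+}-\varphi_{g,-}\|+|z_{g,+}-z_{g,-}|\le C\delta$.

Let $\tau_{g,\pm}$ minimize $\|\varphi_{g,\pm}-z_{g,\pm}A^\tau\|$, and let $e_g$ be the sum of the two minima. Put $p_g=|B_g|/n$. Since $\pi_0$ is uniform, Lemma 1(a) gives
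$$\sum_gp_ge_g^2+\|\pi-\pi_0\|^2\le C\bar\varepsilon. \tag{7}$$
Set $\tau_g=\tau_{g,+}$. We claim that
$$\|\varphi_{g,\pm}-z_{g,\pm}A^{\tau_g}\|\le Ce_g. \tag{8}$$
This is immediate if $\tau_{g,+}=\tau_{g,-}$. Otherwise,
$$1/2\le\|z_{g,-}(A^{\tau_{g,+}}-A^{\tau_{g,-}})\|\le e_g+C\delta.$$
Then $e_g\ge1/4$, and (8) holds because its left side is bounded. The first assertion follows from (7) and (8).

Extrapolating the two cell values to $\mu=0$ gives
$$\bar\varphi=\frac{\mu_+\varphi_{g,-}-\mu_-\varphi_{g,+}}{2\delta},\qquad1=\frac{\mu_+z_{g,-}-\mu_-z_{g,+}}{2\delta}.$$
By (8), $\|\bar\varphi-A^{\tau_g}\|\le Ce_g/\delta$. Therefore
$$\sum_gp_g\|\bar\varphi-A^{\tau_g}\|^2\le C\bar\varepsilon/\delta^2.$$
The second assertion follows because $p_0=1/2$. The third follows from the triangle inequality, since $\|A^\tau-A^{\tau'}\|\ge1$ for $\tau\ne\tau'$ and $p_g=1/(2D)$ for $g\ge1$. ∎

## Appendix E. Proof of Lemma 3

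The density of $\mathbf y_i$ is $f(\cdot\mid\psi_i^*)$, where $\psi_i^*=(|z_i|A,\pi_0)$. Let $\xi_i$ be the average of the scores $\nabla\log f(\mathbf y_{i'}\mid\psi_{i'}^*)$ over the cell containing $i$. Each of the following three events has probability at least $1-C/D$.

1. *$\|\xi\|_n\le C\sigma$.* The quantity $n\|\xi\|_n^2$ is a sum of $2D+2$ independent terms with bounded means and variances. Chebyshev's inequality applies.

2. *Every cell average of $1+\|\mathbf y_i\|^2$ is at most $C$.* The Marcinkiewicz–Zygmund inequality of order $12/\nu$ bounds the failure probability for one cell by $CN^{-6/\nu}\le Cn^{-2}$. Take a union bound.

3. *There are sets $J_\pm$ of size $D/4$ with $\pm W_g\ge c$ for $g\in J_\pm$*, where
$$W_g=N^{-1/2}\sum_{i\in B_g}\mu_i\langle\nabla_\varphi\log f(\mathbf y_i\mid\psi_i^*),A\rangle.$$
The summands are independent and centered, with bounded third moments. Their variances are bounded below by Lemma 1(b). By the Berry–Esseen theorem, $W_g\ge c$ and $W_g\le-c$ each have probability at least $1/3$ for a small $c$ and large $n$. The $W_g$ are independent, so Chebyshev's inequality applies to both counts.

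Work on these events. Take $v$ as in (b) and a labeling that attains $e=\mathrm{dist}(\theta,|z|+\mu v)$. Undoing $\tau_g$ on each group leaves the likelihood unchanged. It turns $\psi_i$ into $\psi_i^*+\Delta_i\in\Psi$, where
$$\Delta_i=(\mu_iv_iA,0)+\Delta_i',\qquad\|\Delta'\|_n=e.$$
The array $\Delta$ is constant on cells, and $\Psi$ is convex. Taylor's theorem, (6) and event 2 give
$$|L(\theta)-\langle\xi,\Delta\rangle_n|\le C\|\Delta\|_n^2\le C(\|v\|_n^2+e^2).$$
By event 1, $|\langle\xi,\Delta'\rangle_n|\le C\sigma e$. By event 3, the rest of the linear term is
$$\frac{\sqrt N}n\sum_{g\ge1}v_gW_g\ge cN^{-1/2}\langle|v|,\mathbf 1\rangle_n\ge c\sigma\langle|v|,\mathbf 1\rangle_n.$$
This proves (b). Taking $v=0$ and using $\mathrm{dist}(\theta,|z|)=\mathrm{dist}(\theta,z)$ proves (a). ∎

## Appendix F. Proof of Lemma 4

Choose $Z$ maximal under inclusion among the sets with $|\mathcal F_Z|\ge(\Gamma^2q/M)^{|Z|}|\mathcal F|$. The empty set qualifies, so $Z$ exists. Maximality gives the bound on the fractions. Moreover,
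$$(\Gamma^2q/M)^{|Z|}\,\Gamma^{-q}\binom Mq\le|\mathcal F_Z|\le\binom{M-|Z|}{q-|Z|}\le(q/M)^{|Z|}\binom Mq,$$
so $2|Z|\le q$. ∎

## Appendix G. Proof of Lemma 5

Fix a set of $j$ features. The arrays $(\psi_1,\dots,\psi_n)$ of parameters in $\tilde\Theta$ supported on this set lie in a linear space of dimension at most $jmk+k$. They are bounded by $C$ in the norm $\max_i\|\psi_i\|$. Hence they contain an $n^{-1}$-net of size at most $(Cn)^{jmk+k}$. There are at most $d^j$ sets of $j$ features.

For each net point,
$$\mathbb Ee^{nL(\theta)/2}=\prod_i\{1-H^2(\psi_i,\psi_{0,i})\}\le\exp\Big\{-\sum_iH^2(\psi_i,\psi_{0,i})\Big\}.$$
Apply Markov's inequality and a union bound over all $j$ and all net points. With probability at least $1-1/n$, each of them satisfies
$$\sum_iH^2(\psi_i,\psi_{0,i})\le-nL(\theta)/2+C(j+1)\log(d\vee n).$$
Lemma 1(a) gives the claim on the nets. With probability at least $1-C/n$, we also have $n^{-1}\sum_i\|\mathbf y_i\|\le C$. By (6), moving to the nearest net point then changes $L$ by at most $C/n$. It changes $\bar\rho^2$ by at most $C/n$ as well. ∎

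## Appendix H. Proof of Theorem 1

In this proof and the next, $\eta\in(0,1)$ is a small constant chosen at the end. The constants $c,C$ in the estimates do not depend on $\eta$, and $n$ is taken large after $\eta$ is fixed.

**Step 1: the design.** Take a power of two $D\in(\sqrt{sn}/2,\sqrt{sn}]$ and set
$$t=\eta\sigma,\qquad\delta=\eta t,\qquad\varepsilon_*=\eta^2\delta^2=\eta^6D/n.$$
For large $n$, we have $s\le D$, and Lemmas 2 and 3 apply.

Let $\chi$ equal $-1$ on $B_0$ and $1$ elsewhere, and put $X_0=\mu\chi$. Its orthogonal complement in $V$ has an orthonormal basis consisting of $\mathbf 1$ and the vectors $\sqrt2\mu w$. Here $w$ runs over the $D-1$ nonconstant Walsh functions of $g\in\{1,\dots,D\}$, extended by zero on $B_0$. Rotate the first $s$ of these basis vectors to obtain a basis $X_1,\dots,X_D$ with
$$\mathbf 1=s^{-1/2}(X_1+\dots+X_s).$$
The design has columns $X_0,\dots,X_D$. The truth is $\theta_0=\theta_{\mathbf 1}\in\Theta_s$, with $\beta_0^l=A/\sqrt s$ for $1\le l\le s$.

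**Step 2: an accurate fit has a large penalty.** Work on the event of Lemma 3, and suppose that $\hat\theta\in\tilde\Theta$ has risk at most $\varepsilon_*$. Let $R_0=k^{-\gamma}\sum_r\|A_r\|_*>0$. The mean natural parameter of $\hat\theta$ is $\bar\varphi=s^{-1/2}\sum_{l=1}^s\hat\beta^l$. The triangle inequality and Lemma 2 give
$$\mathcal R(\hat\theta)\ge\sqrt s\sum_r\hat\pi_r^\gamma\|\bar\varphi_r\|_*\ge\sqrt s(R_0-C\eta).$$
Lemma 2 also gives $\mathrm{dist}(\hat\theta,\mathbf 1)\le C\eta t$. Hence $L(\hat\theta)\le C\eta\sigma t$ by Lemma 3(a).

**Step 3: a better competitor.** Let $v=t(\mathbf 1_{B_{J_+}}-\mathbf 1_{B_{J_-}})$. It has mean zero, with $\langle|v|,\mathbf 1\rangle_n=t/4$ and $\|v\|_n=t/2$. Define $\theta'\in\tilde\Theta$ by $\pi'=\pi_0$ and $\varphi_i'=\mu_i(\chi_i+v_i)A$.

The coefficient vector of $\mu v$ has Euclidean norm $t/2$. Its $\ell_1$ norm is therefore at most $t\sqrt D\le\eta\sqrt s$. Since $s\ge2$,
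$$\mathcal R(\theta')\le R_0(1+\eta\sqrt s)\le\sqrt sR_0(2^{-1/2}+\eta).$$
Reversing the sign on $B_0$ turns $\mu(\chi+v)$ into $\mu+\mu v$. Thus $\mathrm{dist}(\theta',\mathbf 1+\mu v)\le C\delta=C\eta t$. Lemma 3(b) and $t^2=\eta\sigma t$ give
$$L(\theta')\ge(c-C\eta)\sigma t.$$

For small $\eta$, we obtain $\mathcal R(\theta')\le\mathcal R(\hat\theta)$ and $L(\theta')>L(\hat\theta)$. So $\hat\theta$ is not on the path. Finally, $\varepsilon_*\ge\eta^6\sqrt{s/n}/2$ and $1/D\le2n^{-1/2}$. ∎

## Appendix I. Proof of Theorem 2

**Step 1: the design.** Put $q=s-1$. Choose a power of two $D$ such that $t=q/D$ lies in $[\eta\sigma/3,\eta\sigma]$. This is possible because doubling $D$ divides $t/\sigma$ by $2^{3/2}<3$. Then
$$D\asymp\eta^{-2/3}q^{2/3}n^{1/3},\qquad t\asymp\eta^{2/3}(q/n)^{1/3}.$$
Set
$$\delta=\eta\sqrt t,\qquad\varepsilon_*=\frac{\eta^3t^2}{\min\{s,\log n\}}.$$
For large $n$, we have $t\le\delta$ and $q\le D/4$, and Lemmas 2 and 3 apply.

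Let $p=1/(2D)$. Let $h$ equal $\sqrt2$ on $B_0$ and $2-\sqrt2$ elsewhere. The columns of the design are
$$X_0=\mathbf 1,\qquad X_g=p^{-1/2}\mu(\mathbf 1_{B_g}-ph),\quad g=1,\dots,D.$$
Since $\langle h,\mathbf 1\rangle_n=1$, each $X_g$ lies in $V$ and is orthogonal to $X_0$. Since $\|h\|_n^2=2(2-\sqrt2)$,
$$\langle X_g,X_{g'}\rangle_n=1\{g=g'\}-2p(2-\sqrt2)+p\|h\|_n^2=1\{g=g'\}.$$
The design is orthonormal and does not depend on $\mathcal R$.

**Step 2: the candidate truths.** Let $z^\circ=\mathbf 1+t\mu h$. For $S\subset\{1,\dots,D\}$ with $|S|=q$, define
$$z^S=X_0-2\sqrt p\sum_{g\in S}X_g=z^\circ-2\mu\mathbf 1_{B_S}.$$
This is a profile, negative exactly on $B_S$, and $\theta_{z^S}\in\Theta_s$.

Let $Z\subset\{1,\dots,D\}$ have at most $q$ elements. Reversing the sign of $z^\circ-2\mu\mathbf 1_{B_Z}$ on $B_Z$ gives $z^\circ+2(\mu-z^\circ)\mathbf 1_{B_Z}$. We have $|\mu_i-z_i^\circ|\le C\delta$ and $|B_Z|/n\le t/2$, so
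$$\|2(\mu-z^\circ)\mathbf 1_{B_Z}\|_n\le C\delta\sqrt t=C\eta t. \tag{9}$$

**Step 3: the hardest truth.** Given $\mathcal R$, let $U_S$ be the set of levels $u\in(-\infty,\infty]$ for which some $\theta\in\tilde\Theta$ satisfies $\mathcal R(\theta)\le u$ and $\bar\varepsilon(\theta\mid\theta_{z^S})\le\varepsilon_*$. These finitely many sets are upward closed, and hence nested. Choose $S^*$ with $U_{S^*}\subset U_S$ for all $S$, and let $\theta_0=\theta_{z^{S^*}}$. This choice does not involve the data.

Work on the event of Lemma 3 for this truth. Suppose that $\hat\theta\in\tilde\Theta$ has risk at most $\varepsilon_*$. Lemmas 2 and 3(a) give
$$L(\hat\theta)\le C\eta\sigma t. \tag{10}$$
Moreover, $\mathcal R(\hat\theta)\in U_{S^*}$. For every $S$, there is therefore a $\theta^S\in\tilde\Theta$ with
$$\mathcal R(\theta^S)\le\mathcal R(\hat\theta),\qquad\bar\varepsilon(\theta^S\mid\theta_{z^S})\le\varepsilon_*.$$

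**Step 4: a common labeling.** Apply Lemma 2, which is deterministic, to each $\theta^S$ with the profile $z^S$. The resulting labeling differs from its own $\tau_0$ on at most
$$CD\varepsilon_*/\delta^2=C\eta q/\min\{s,\log n\}$$
groups. If $s\le\log n$ and $\eta$ is small, this number is below one, so at most $k!$ labelings occur. Otherwise, for small $\eta$, their number is at most
$$k!\,(1+Dk!)^{C\eta q/\log n}\le k!\,e^q.$$
In both cases it is at most $\Gamma^q$, where $\Gamma=e\cdot k!$.

Among the $q$-subsets of $J_-$, a fraction at least $\Gamma^{-q}$ therefore share one labeling $\boldsymbol\tau$. Call this family $\mathcal F$, and apply Lemma 4 with $M=D/4$ to obtain $Z$. For $g\notin Z$, let $w_g$ be the fraction of the sets in $\mathcal F_Z$ that contain $g$. Then
$$w_g\le4\Gamma^2t,\qquad q/2\le\sum_{g\notin Z}w_g=q-|Z|\le q.$$
The vector $v=-2\sum_{g\notin Z}w_g\mathbf 1_{B_g}$ is nonpositive and is supported on $B_{J_-\setminus Z}$. It satisfies
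$$t/2\le\langle|v|,\mathbf 1\rangle_n\le t,\qquad\|v\|_n^2\le8\Gamma^2t^2. \tag{11}$$

**Step 5: the average fits the noise.** Let $\theta'$ be the average of $\theta^S$ over $S\in\mathcal F_Z$. Then $\theta'\in\tilde\Theta$, and quasi-convexity gives $\mathcal R(\theta')\le\mathcal R(\hat\theta)$. The corresponding average of the profiles is
$$\bar z=z^\circ-2\mu\mathbf 1_{B_Z}+\mu v.$$
By convexity of $\mathrm{dist}_{\boldsymbol\tau}$, we have $\mathrm{dist}(\theta',\bar z)\le C\sqrt{\varepsilon_*}\le C\eta t$.

Reverse the sign of $\bar z$ on $B_Z$, where $v$ vanishes. By (9), the result is within $C\eta t$ of $z^\circ+\mu v$. By (9) applied to $S^*$, the vector $|z^{S^*}|$ is within $C\eta t$ of $z^\circ$. Hence
$$\mathrm{dist}(\theta',|z^{S^*}|+\mu v)\le C\eta t.$$
Lemma 3(b), (11) and $t\le\eta\sigma$ now give
$$L(\theta')\ge(c-C\eta)\sigma t.$$
For small $\eta$, this exceeds the bound in (10), so $\hat\theta$ is not on the path. The orders of $\varepsilon_*$ and $D$ in Step 1 give the stated risk and probability. ∎

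## Appendix J. Proof of Theorem 3

Both criteria attain their minima, by compactness of the relevant sets of fitted arrays and, in (a), Carathéodory's theorem. Work on the event of Lemma 5 and write $\hat\rho=\bar\rho(\hat\theta,\theta_0)$. By Lemma 1(a), it suffices to bound $\hat\rho^2$.

**(a)** All expectations here concern auxiliary randomness, with the data fixed. Since $\beta_0\in\mathcal A_s$, we have $\mathcal R_s(\beta_0)\le\|\mathbf X\beta_0\|_n^2$, so $\mathcal R_s(\hat\beta)$ is finite. Choose $b$ in (5) with $\mathbb Eb=\hat\beta$ and $\mathbb E\|\mathbf Xb\|_n^2\le\mathcal R_s(\hat\beta)+1/n$. Put
$$Q=\mathbb E\|\mathbf X(b-\hat\beta)\|_n^2=\mathbb E\|\mathbf Xb\|_n^2-\|\mathbf X\hat\beta\|_n^2.$$
Comparing the criterion at $\hat\theta$ and $\theta_0$ yields
$$-L(\hat\theta)+\lambda Q\le\lambda\big(\|\mathbf X\beta_0\|_n^2-\|\mathbf X\hat\beta\|_n^2\big)+\frac1n\le C\lambda\hat\rho+\frac1n. \tag{12}$$
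The last step holds because $\|\varphi\|^2$ is Lipschitz on $\Psi$ and invariant under permutations.

Let $\tilde\beta$ be the mean of $M$ independent copies of $b$, and let $\tilde\theta=(\tilde\beta,\hat\pi)$. Then
$$\tilde\theta\in\tilde\Theta,\qquad\|\tilde\beta\|_0\le Ms,\qquad\mathbb E\tilde\beta=\hat\beta,\qquad\mathbb E\|\mathbf X(\tilde\beta-\hat\beta)\|_n^2=Q/M.$$
The last bound in (6) gives $\mathbb EL(\tilde\theta)\ge L(\hat\theta)-CQ/M$, since the linear Taylor term has mean zero. The triangle inequality gives $\hat\rho^2\le2\mathbb E\bar\rho(\tilde\theta,\theta_0)^2+2Q/M$. Applying Lemma 5 to $\tilde\theta$ and averaging, we obtain, for a constant $C_1$,
$$c\hat\rho^2\le-L(\hat\theta)+C_1Q/M+CMu_n.$$
Take $M=\lceil C_1/\lambda\rceil$ and use (12). Then $c\hat\rho^2\le C\lambda\hat\rho+Cu_n/\lambda$, and so $\hat\rho^2\le C(\lambda^2+u_n/\lambda)$.

**(b)** Optimality gives $-L(\hat\theta)\le\lambda(s-\|\hat\beta\|_0)$. Insert this into Lemma 5. For large $C'$, the terms in $\|\hat\beta\|_0$ have a nonpositive sum, which leaves $c\hat\rho^2\le\lambda(s+1)$. ∎

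## Appendix K. Proofs of the Remarks

**Remark 1.** Zero columns do not change $V$. Give them zero coefficients in each $\theta_z$ and in the competitor of Appendix H. Both proofs then apply unchanged.

**Remark 2.** Each cell contains at least a fraction $1/(4D)$ of the samples. Risk at most $\varepsilon_*$ therefore implies $\varepsilon(\psi_i\mid\psi_{0,i})\le4D\varepsilon_*$ for every $i$. This is at most $4\eta^6s$ in Theorem 1 and at most $4qt$ in Theorem 2. For fixed $s$, both are arbitrarily small when $\eta$ is small and $n$ is large.

The true $\psi_{0,i}$ stay a fixed distance from the relative boundary of the permutation-invariant set $\Psi$. By Lemma 1(c), every parameter with risk at most $\varepsilon_*$ lies in $\tilde\Theta$. It is therefore beaten by the competitor already constructed.

**Remark 3.** The component densities are now $(2\pi)^{-1/2}\varrho_r\exp\{-(\varrho_ry-\varphi_r)^2/2\}$. For distinct pairs $(\varrho_r,\varphi_r)$, their products with $1,y,y^2$ are linearly independent, again by growth at infinity. The argument of Appendix C thus gives Lemma 1(a) and (b) on the compact parameter set.

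The first two bounds in (6) hold with $C(1+y^4)$ on the right, which suffices for Lemma 3. Take all true $\varrho_r$ equal to one, so that the true $(\pi,\varrho)$ is permutation invariant. Appendices D, E and H then apply with $(\pi,\varrho)$ in place of $\pi$. ∎
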